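# Error Feedback Across Data Folds: Beating $\varepsilon^{-3}$ Samples Under Bounded Noise in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-corrected momentum finds an $\varepsilon$-stationary point of a smooth nonconvex population loss from $\tilde{\mathcal O}(\varepsilon^{-3})$ fresh samples, which is nearly optimal when oracle calls are counted. Training, however, reuses its data. In dimension $d$, the standard guarantee for reuse is $\tilde{\mathcal O}(d\varepsilon^{-2})$ samples. We improve on both bounds when the noise is uniformly bounded. Our distributed method splits the data into folds and runs compressed error feedback between them to cancel overfitting.

If the gradient noise is bounded by $\sigma_g$, then $\tilde{\mathcal O}(n+\sigma_g^2\varepsilon^{-2}+d\sigma_g\varepsilon^{-1})$ samples in total over $n$ clients suffice with high probability. The smoothness constant and the functional gap enter only through logarithms. This is optimal up to logarithmic factors for $d\le\sigma_g/\varepsilon$ and $n\le\sigma_g^2/\varepsilon^2$. If the Hessian noise is also bounded, a variant with corrected momentum needs $\tilde{\mathcal O}(\varepsilon^{-2}+\sqrt d\,\varepsilon^{-3/2})$ samples, with the other parameters fixed. This is polynomially below $\varepsilon^{-3}$ whenever $d\le\varepsilon^{-3+c}$ for a constant $c>0$. Both variants run in polynomial time. They reduce the number of samples, but not the number of oracle calls.

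## 1. Introduction

In distributed and federated training, each client holds a limited dataset, and the goal is a model that performs well on the underlying distributions. Communication is reduced by compression, and error feedback [14, 23, 25] repairs the errors that compression introduces.

For nonconvex losses, progress is measured by the norm of the population gradient. Under bounded variance, first-order methods need $\Theta(\varepsilon^{-4})$ oracle calls to bring this norm below $\varepsilon$ [2]. Stochastic Hessian-vector products [1, 26] or same-sample gradient differences [11, 13] lower the count to $\mathcal O(\varepsilon^{-3})$. Derivatives of higher order give no further gain [1].

Sadiev et al. [24] brought the $\tilde{\mathcal O}(\varepsilon^{-3})$ rate to compressed distributed training by combining error feedback, normalization and Hessian-corrected momentum. One of their aims was to learn how far higher-order information can reduce sample complexity. Their analysis draws fresh samples at every iteration, while their deep learning experiments make 90 passes over one dataset.

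Oracle lower bounds do not limit what repeated passes can achieve, because they charge for every evaluation of a sample. The obstacle to reuse is overfitting. Uniform convergence of gradients [16, 21] controls it with $\tilde{\mathcal O}(d\varepsilon^{-2})$ samples. To our knowledge, the best published guarantee is therefore $\tilde{\mathcal O}(\min\{d\varepsilon^{-2},\varepsilon^{-3}\})$, even for Lipschitz and smooth sample losses. The classical statistical lower bound is $\Omega(\varepsilon^{-2})$ [2, 3, 15], and Arora et al. [3] point out the gap. At $d=1/\varepsilon$, the gap is a factor of $1/\varepsilon$.

This leads to the question studied here:

*Can error feedback, normalization and corrected momentum be turned against overfitting, so that reusing data provably beats both one-pass methods and uniform convergence?*

We show that they can when the noise is uniformly bounded. In particular, $\tilde{\mathcal O}(\varepsilon^{-2})$ samples suffice at $d=1/\varepsilon$. Up to logarithms, this is the cost of estimating a single gradient.

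## 2. Preliminaries

**Problem formulation.** There are $n$ clients, and the objective is

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\qquad x\in\mathbb R^d. \tag{1}$$

The distributions $\mathcal D_i$ may be unrelated. Clients draw independent samples and may evaluate their gradients repeatedly. The *sample complexity* $N$ is the total number of samples drawn by all clients. We seek $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-\delta$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters, $1/\varepsilon$ and $1/\delta$.

**Assumptions.** Sample gradients are jointly measurable in $(x,\xi)$.

**Assumption 1** *The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.*

**Assumption 2 (Bounded gradient noise)** *For all $i$, $x$ and $\xi$,*

$$\mathbb E_{\xi'\sim\mathcal D_i}[\nabla f_i(x;\xi')]=\nabla f_i(x),\qquad \|\nabla f_i(x;\xi)-\nabla f_i(x)\|\le\sigma_g.$$

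**Assumption 3 (Bounded Hessian noise)** *For all $i$ and $\xi$, the map $x\mapsto\nabla f_i(x;\xi)-\nabla f_i(x)$ is $\sigma_h$-Lipschitz, where $\sigma_h\in(0,\infty]$.*

For twice differentiable losses, Assumption 3 says that $\|\nabla^2f_i(x;\xi)-\nabla^2f_i(x)\|\le\sigma_h$. It is vacuous for $\sigma_h=\infty$. Assumptions 2 and 3 bound the noise itself, whereas [24] bounds only its variance. We do not assume bounded gradients or similar clients.

**Table 1:** Samples needed to find an $\varepsilon$-stationary point of (1), up to logarithms, for fixed $n,L,\Delta,\sigma_g,\sigma_h$.

| Method | Work | Bounded quantity | Samples |
|---|---|---|---|
| ‖EF21-SGDM‖ | [24] | gradient variance | $\varepsilon^{-4}$ |
| ‖EF21-SGDM-HES‖ | [24] | gradient and Hessian variance | $\varepsilon^{-3}$ |
| Uniform convergence | [16, 21] | gradient and Hessian noise | $d\varepsilon^{-2}$ |
| ‖EF-FOLD‖ | **Theorem 1** | gradient noise | $\varepsilon^{-2}+d\varepsilon^{-1}$ |
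| ‖EF-FOLD-HES‖, $\sigma_h=\infty$ | **Theorem 2** | gradient noise | $\sqrt d\,\varepsilon^{-2}$ |
| ‖EF-FOLD-HES‖ | **Theorem 2** | gradient and Hessian noise | $\varepsilon^{-2}+\sqrt d\,\varepsilon^{-3/2}$ |
| Lower bound | [3], Proposition 3 | gradient and Hessian noise | $\varepsilon^{-2}$ |

## 3. New method and upper bounds

**Folds.** Client $i$ draws one *anchor* sample $\xi_i^0$ and $b$ samples for each of $J$ folds $S_1,\dots,S_J$. Each fold has $m=nb$ samples, so $N=n+Jm$. For a data point $z=(i,\xi)$, define

$$q(x;z)=\frac{\nabla f_i(x;\xi)-\nabla f_i(x;\xi_i^0)}{2\sigma_g},\qquad a(x)=\frac1n\sum_{i=1}^n\nabla f_i(x;\xi_i^0).$$

Every sample $z_k$ in a fold carries a weight $w_k\in[0,2]$. For a function $\phi$ of a data point, let

$$\mathsf P\phi=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mathcal D_i}[\phi(i,\xi)],\qquad \mathsf P_j\phi=\frac1m\sum_{k\in S_j}w_k\phi(z_k).$$

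The analysis uses Assumptions 2 and 3 only through the following facts:

$$\nabla f(x)=a(x)+2\sigma_g\mathsf Pq(x;\cdot),\qquad \|q(x;z)\|\le1,\qquad q(\cdot\,;z)\text{ is }\tfrac{\sigma_h}{\sigma_g}\text{-Lipschitz}. \tag{2}$$

**Compressors.** Fix an integer horizon $T\ge1$, a feedback stepsize $\eta\in(0,1/3]$ and $\delta\in(0,1)$. Set

$$\ell=\Big\lceil10\log\frac{10T}{\eta\delta}\Big\rceil,\qquad J=\begin{cases}1+\lceil\log_2(T/\eta)\rceil&\text{for ‖EF-FOLD‖},\\ 1+\lceil\log_2\eta^{-2}\rceil&\text{for ‖EF-FOLD-HES‖}.\end{cases}$$

The scalar compressor $\mathcal C$ is a randomized threshold with values in $\{-1,0,1\}$:

$$\mathbb P(\mathcal C(D)=s)\ \propto\ \exp\Big(\frac\ell\eta\big(sD-4\eta|s|\big)\Big). \tag{3}$$

The vector compressor $\mathcal Q$ rounds each coordinate toward zero to a multiple of $1/(2\sqrt d)$. We use the convention $0/\|0\|=0$.

---

**Algorithm 1** Normalized error feedback across folds: ‖EF-FOLD‖ and ‖EF-FOLD-HES‖

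**Input:** $x^0$, $T$, $\eta$, $\delta$, stepsize $\gamma>0$. Set all $w_k=1$, all counters $h_j=0$, and $\Phi=0$.

**For** $t=0,\dots,T-1$:

1. Repeat the following *feedback round* until $2\ell$ consecutive rounds of this iteration are *silent*, meaning that all $s_j=0$.
   - (a) Draw a shared probe $\theta\sim\mathcal N(0,I_d)$ and put $\phi(z)=\operatorname{clip}_{[-1,1]}\big(\langle\theta,q(x^t;z)\rangle/\sqrt{2\ell}\big)$.
   - (b) For each *link* $j=1,\dots,J-1$, the master computes $D_j=\mathsf P_{j+1}\phi-\mathsf P_j\phi$ and independently draws $s_j=\mathcal C(D_j)$. Put $s_0=s_J=0$.
   - (c) For each fold $j$, put $c_j=\eta(s_j-s_{j-1}/2)$. Clients update $w_k\leftarrow\operatorname{clip}_{[0,2]}(w_k+c_j\phi(z_k))$ for $k\in S_j$.
   - (d) Set $\Phi\leftarrow\Phi+\sum_j2^j|s_j|$. Abort if $\Phi\ge2^{J-1}$.
   - (e) For ‖EF-FOLD‖ only, set $h_j\leftarrow h_j+|c_j|$. If some $h_j\ge1/2$, take the largest such $j$ and *reset* folds $1,\dots,j$: their weights return to $1$ and their counters to $0$.
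2. Compute $A^t=\mathsf P_1q(x^t;\cdot)$.
3. For ‖EF-FOLD‖, set $v^t=A^t$. For ‖EF-FOLD-HES‖, draw $\zeta^t\sim\mathcal N(0,I_d)$ and set
$$v^t=(1-\beta_t)\big(v^{t-1}+A^t-A^{t-1}\big)+\beta_tA^t+\eta\sqrt{\beta_t/d}\;\zeta^t.$$
Here $\beta_0=1$ and $\beta_t=\min\{1,\ \eta M_t+2\gamma\sigma_h/\sigma_g\}$ for $t\ge1$, where $M_t$ counts the rounds of iteration $t$ with $s_1\ne0$.
4. Set $g^t=a(x^t)+2\sigma_gv^t$ and $x^{t+1}=x^t-\gamma\,\mathcal Q(g^t/\|g^t\|)$.

**Output:** the iterate $\hat x=x^t$ with the smallest $\|g^t\|$.

---

Only the first fold supplies the gradient estimate. As in EF21 [23], a compressed difference of two estimates is fed back to reduce that difference. Here the feedback acts on the sample weights.

The idea of the analysis is that a nonzero message reveals little about the data, so its correction removes more overfitting than it creates. The number of messages then decays geometrically along the chain, and the last link stays silent. The last fold therefore remains a valid test set for the whole run.

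The term $A^t-A^{t-1}$ is the Hessian correction. When the weights do not change, it is a weighted average of integrals $\int_0^1\nabla_xq(x^{t-1}+u(x^t-x^{t-1});z)\,du\,(x^t-x^{t-1})$. The method of [24] estimates such an integral at a random point. With stored samples it can be computed exactly as a gradient difference, as in [11].

**Theorem 1 (Convergence of ‖EF-FOLD‖)** *Let Assumptions 1 and 2 hold, and let*

$$m\ge\frac{16\ell}{\eta^2}+\frac{64\,d\ell}{\eta}.$$

*With probability at least $1-\delta$, ‖EF-FOLD‖ does not abort, and*

$$\max_{t<T}\|g^t-\nabla f(x^t)\|\le60\ell^{3/2}\sigma_g\eta,\qquad \|\nabla f(\hat x)\|\le\frac{2\Delta}{\gamma T}+L\gamma+180\ell^{3/2}\sigma_g\eta. \tag{4}$$

Let $\varepsilon\le\min\{\sigma_g,\sqrt{L\Delta}\}$. Choose $\gamma=\varepsilon/(3L)$, $T=\lceil18L\Delta/\varepsilon^2\rceil$ and $1/\eta=\tilde{\mathcal O}(\sigma_g/\varepsilon)$ so that each term of the second bound is at most $\varepsilon/3$. The sample complexity is then

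$$N=\tilde{\mathcal O}\Big(n+\frac{\sigma_g^2}{\varepsilon^2}+\frac{d\sigma_g}{\varepsilon}\Big). \tag{5}$$

The horizon affects the sample size only through logarithms. One can therefore take $\gamma=\gamma_0/\sqrt T$ and train for a long time without knowing $L$ or $\Delta$.

Corrected momentum improves the dependence on the dimension when $d$ is large.

**Theorem 2 (Convergence of ‖EF-FOLD-HES‖)** *Let Assumptions 1–3 hold. Put $\Gamma=\min\{T,\ 1/\eta+\gamma T\sigma_h/\sigma_g\}$, and let*

$$m\ge\frac{160\,\ell^{5/2}}{\eta^2}+\frac{96\,\ell\sqrt{d\Gamma}}{\eta}.$$

*With probability at least $1-\delta$, ‖EF-FOLD-HES‖ does not abort, and (4) holds.*

The same parameter choices give $\gamma T=\mathcal O(\Delta/\varepsilon)$, and hence

$$N=\tilde{\mathcal O}\Bigg(n+\frac{\sigma_g^2}{\varepsilon^2}+\sqrt{d\,\min\Big\{\frac{L\Delta\sigma_g^2}{\varepsilon^4},\ \frac{\Delta\sigma_g\sigma_h+\sigma_g^3}{\varepsilon^3}\Big\}}\Bigg). \tag{6}$$

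With the other parameters fixed and $\sigma_h<\infty$, the error from $N$ samples is $\tilde{\mathcal O}\big(N^{-1/2}+(\sqrt d/N)^{2/3}\big)$. This is $\tilde{\mathcal O}(N^{-1/2})$ for $d\le\sqrt N$. It beats the one-pass rate $N^{-1/3}$ for $d\le N^{1-c}$, for any constant $c>0$.

Both variants use at most $NT$ sample gradients and $6\ell T/\eta^2$ feedback rounds. Each round takes $\mathcal O(Nd)$ arithmetic operations. A client sends two uncompressed vectors per iteration and $J$ scalars per round.

## 4. Lower bounds

The first bound is known [2, 3, 15]. We restate it under our assumptions.

**Proposition 3** *Let $\varepsilon\le\min\{\sigma_g/8,\sqrt{L\Delta/2}\}$. Suppose a method with $N$ samples finds an $\varepsilon$-stationary point with probability at least $3/4$ on every problem in dimension $d$ satisfying Assumptions 1–3. Then $N\ge\sigma_g^2/(96\varepsilon^2)$.*

Together with (5), this shows that the sample complexity is $\tilde\Theta(\sigma_g^2/\varepsilon^2)$ for such $\varepsilon$ whenever $d\le\sigma_g/\varepsilon$ and $n\le\sigma_g^2/\varepsilon^2$.

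Solving the empirical problem exactly does not achieve this.

**Proposition 4** *Let $2\le d\le N+1$. There is a problem with $n=1$, satisfying Assumptions 1 and 2 with $L=10N^3$, $\Delta=1$ and $\sigma_g=3/2$, on which every measurable choice $\hat x$ of a stationary point of the empirical risk has*

$$\mathbb E\|\nabla f(\hat x)\|\ge\frac{\sigma_g}{10}\sqrt{\frac{d-1}N}.$$

For problems with these parameters, Theorem 1 gives error $\tilde{\mathcal O}(N^{-1/2}+d/N)$.

## 5. Conclusion

Under bounded gradient and Hessian noise, $\varepsilon^{-3}$ is not a statistical barrier in any dimension $d\le\varepsilon^{-3+c}$. Error feedback between folds makes repeated passes safe, and it attains the optimal sample complexity up to logarithms for $d\le\sigma_g/\varepsilon$ and $n\le\sigma_g^2/\varepsilon^2$.

We do not prove that the dimension-dependent terms in (5) and (6) are necessary, and we do not cover noise that has only bounded variance. The method needs the noise bounds as input. Its logarithmic factors are large, and we have not tested it numerically.

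## Appendix A. Related work

**Samples and oracle calls.** Foster et al. [15] separated these two resources for convex problems and showed that $\tilde\Theta(\sigma_g^2/\varepsilon^2)$ samples are optimal there. The nonconvex $\varepsilon^{-3}$ and $\varepsilon^{-4}$ lower bounds of [1, 2] count oracle calls. So does the recent bound of Chen et al. [7] for second-order stationary points, which allows sample reuse but charges every evaluation. Our results are consistent with these bounds.

**Adaptive data analysis.**- We take description-length arguments and thresholded access to a holdout from [6, 12].
- Exchanging a sample with an independent copy is the standard route from differential privacy to generalization [5].
- Charging mainly for non-silent answers is the principle behind the sparse vector technique and target charging [8].
- Analysts with limited memory were studied in [28], and our resets are in the spirit of recycling randomness in bounded space [22].

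The classical bound of [5] for $k$ adaptive queries is $\tilde{\mathcal O}(\sqrt k/\varepsilon^2)$ samples. Even for $k=d/\varepsilon$, this is the geometric mean of $d\varepsilon^{-2}$ and $\varepsilon^{-3}$, so it cannot beat both.

**Reweighting.** Updating weights only after a detected error comes from private multiplicative weights [18]. Auxiliary public samples are used in [4, 20], and [20] reweights such a sample. We use a chain of folds in which both ends of each link are updated. The regret inequality we need is that of [27].

**Normalization and momentum.** Normalized steps are analyzed in [9, 24]. Here they also confine the iterates to a known finite set. The rate $(\sqrt d/N)^{2/3}$ appears in [3] for private stationary points of the *empirical* risk. We borrow from that work the idea that gradient increments need less noise than full gradients. Its population bound contains the term $N^{-1/3}$.

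## Appendix B. Our contributions

- **New method.** Algorithm 1 estimates population gradients along a trajectory that depends on the same data. It is analyzed through one Lyapunov function, which counts feedback messages.

- **Optimal rate.** For $d\le\sigma_g/\varepsilon$ and $n\le\sigma_g^2/\varepsilon^2$, Theorem 1 matches the convex lower bound up to logarithms. It needs bounded gradient noise, but no smoothness of the sample losses.

- **Role of curvature.** In Theorem 2, bounded Hessian noise improves the dimension term from $\sqrt d\,\varepsilon^{-2}$ to $\sqrt d\,\varepsilon^{-3/2}$.

- **Nonsmooth losses.** Let $h$ be $G$-Lipschitz, and let $h_\nu$ be its average over balls of radius $\nu$. Then $h_\nu$ is $G$-Lipschitz and $\mathcal O(G\sqrt d/\nu)$-smooth, $|h_\nu-h|\le G\nu$, and $\nabla h_\nu(x)$ lies in the Goldstein $\nu$-subdifferential of $h$ at $x$ [19].

  Apply Theorem 1 with $\sigma_g=2G$ to the smoothed versions of $G$-Lipschitz sample losses, evaluating their gradients exactly. This gives a $(\nu,\varepsilon)$-Goldstein stationary point from $\tilde{\mathcal O}(n+G^2\varepsilon^{-2}+dG\varepsilon^{-1})$ samples. The dependence on $\nu$ is polylogarithmic, compared with $\mathcal O(\Delta G^2\nu^{-1}\varepsilon^{-3})$ for one pass [10].

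- **Privacy.** For $G$-Lipschitz, $L$-smooth sample losses, replace the anchor gradients by zero. Then (2) holds with $\sigma_g=G/2$ and $\sigma_h=L/2$. By Lemma 11, the output of ‖EF-FOLD-HES‖ is $(1/2,\delta)$-differentially private. It uses $\tilde{\mathcal O}(\varepsilon^{-2}+\sqrt d\,\varepsilon^{-3/2})$ samples, compared with $\tilde{\mathcal O}(\varepsilon^{-3}+\sqrt d\,\varepsilon^{-2})$ in [3] at this privacy level.

## Appendix C. Technical Lemmas

**Basic facts.** We use $e^y\le1+y+y^2$ for $y\le1$, and $\log(1-y)\ge-y-y^2$ for $y\le1/2$.

**Lemma 5** *All iterates lie in a deterministic set $\mathcal X$ with $|\mathcal X|\le(14T)^d\le e^{d\ell}$. Under Assumption 1, if $\|g^t-\nabla f(x^t)\|\le\tau$ for all $t<T$, then*

$$\|\nabla f(\hat x)\|\le\frac{2\Delta}{\gamma T}+L\gamma+3\tau.$$

**Proof** For a unit vector $u$, we have $\|\mathcal Q(u)\|\le1$ and $\|\mathcal Q(u)-u\|\le1/2$. Hence $\langle u,\mathcal Q(u)\rangle\ge1/2$.

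Every iterate equals $x^0+\gamma y/(2\sqrt d)$ for some $y\in\mathbb Z^d$ with $\|y\|_1\le2dT$. The number of such $y$ is at most

$$\sum_{y\in\mathbb Z^d}e^{d-\|y\|_1/(2T)}\le\big(e(1+4T)\big)^d\le(14T)^d.$$

Smoothness gives $f(x^{t+1})\le f(x^t)-\gamma\|g^t\|/2+\gamma\tau+L\gamma^2/2$. Summing over $t$ yields $\min_t\|g^t\|\le2\Delta/(\gamma T)+L\gamma+2\tau$. Passing from $g^t$ to $\nabla f(x^t)$ adds at most $\tau$. ■

**Lemma 6** *Let $U$ be a fixed function of a data point with $|U|\le1$. For each fold $j$ and each $y>0$, with probability at least $1-e^{-y}$,*

$$\mathsf PU-\frac1m\sum_{k\in S_j}\Big(U(z_k)+\frac{U(z_k)^2}2\Big)\le\frac{2y}m.$$

**Proof** Since $e^{-u/2-u^2/4}\le1-u/2$ for $|u|\le1$,

$$\mathbb E\,e^{-U(z_k)/2-U(z_k)^2/4}\le e^{-\mathbb EU(z_k)/2}.$$

The samples are independent, and $\sum_{k\in S_j}\mathbb EU(z_k)=m\mathsf PU$. Multiply over $k$ and apply Markov's inequality. ■

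Call an outcome $s=\mathcal C(D)$ *faithful* if either $s\ne0$ and $sD\ge3\eta$, or $s=0$ and $|D|\le5\eta$.

**Lemma 7** *Let $p$ and $p'$ be the laws of $\mathcal C(D)$ and $\mathcal C(D')$.*

*(a) The outcome of $\mathcal C(D)$ is faithful with probability at least $1-3e^{-\ell}$.*

*(b) If $\ell|D-D'|/\eta\le u_0$, $\lambda\ge1$ and $\lambda u_0\le1/5$, then*

$$\mathbb E_{s\sim p}\exp\Big(\lambda\log\frac{p(s)}{p'(s)}-5\lambda^2u_0^2|s|\Big)\le1.$$

**Proof** (a) If $s\ne0$ and $sD<3\eta$, then $p(s)\le p(s)/p(0)\le e^{-\ell}$. If $|D|>5\eta$, then $p(0)\le p(0)/p(\operatorname{sign}D)\le e^{-\ell}$.

(b) Let $u=\ell(D'-D)/\eta$, and take all expectations under $p$. By (3),

$$\log\frac{p(s)}{p'(s)}=\log\mathbb Ee^{us}-us,\qquad \log\mathbb Ee^{us}\le u\,\mathbb Es+u_0^2\,\mathbb E|s|.$$

The variable $Y=-\lambda us-5\lambda^2u_0^2|s|$ satisfies $|Y|\le2\lambda u_0|s|\le1$. Therefore

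$$\log\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2\le-\lambda u\,\mathbb Es-\lambda^2u_0^2\,\mathbb E|s|.$$

The logarithm of the required expectation is $\lambda\log\mathbb Ee^{us}+\log\mathbb Ee^Y$. This is at most $(\lambda-\lambda^2)u_0^2\,\mathbb E|s|\le0$. ■

**Lemma 8** *For ‖EF-FOLD-HES‖, with probability at least $1-T^2e^{-\ell}$, every computed $v^t$ satisfies $\|v^t-A^t\|\le\eta\sqrt{2+4\ell}$.*

**Proof** Let $u^t=\sqrt d\,(v^t-A^t)/\eta$. Then $u^t=(1-\beta_t)u^{t-1}+\sqrt{\beta_t}\,\zeta^t$, and $\beta_t$ is determined before $\zeta^t$ is drawn. After an abort, continue this recursion with $\beta_t=1$. Conditionally on the past,

$$\begin{aligned}\mathbb E\,e^{\|u^t\|^2/4}&=(1-\beta_t/2)^{-d/2}\exp\Big(\frac{(1-\beta_t)^2\|u^{t-1}\|^2}{4(1-\beta_t/2)}\Big)\\&\le\exp\Big(\beta_t\frac d2+(1-\beta_t)\frac{\|u^{t-1}\|^2}4\Big)\\&\le\beta_te^{d/2}+(1-\beta_t)e^{\|u^{t-1}\|^2/4}.\end{aligned}$$

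Since $\beta_0=1$, induction gives $\mathbb Ee^{\|u^t\|^2/4}\le(t+1)e^{d/2}$. Thus $\mathbb P(\|u^t\|^2>2d+4\ell)\le Te^{-\ell}$. Take a union bound over $t$. ■

## Appendix D. Upper Bounds

Throughout, we condition on the anchors. Feedback rounds are numbered consecutively by $r$, across all iterations. We write $\mathsf P_j^r$ for the weighted average just before the update in round $r$. The probes and the random seeds of the compressors are drawn in advance and indexed by round.

A *pass* is a block of rounds that ends at its first non-silent round, or after $2\ell$ silent rounds. Every pass either increases $\Phi$ by at least $2$ or completes an iteration. So the run has at most

$$K:=2\ell(T+2^{J-1})\le6\ell T/\eta^2$$

rounds. The definitions give $3\le J\le\ell$, $\ell\ge34$ and $\ell^3\le e^{\ell/2}$. Consequently,

$$\Big(\frac{120KJ^2}\eta+T^2\Big)e^{-\ell}\le\frac{721T^2}{\eta^3}\Big(\frac{\eta\delta}{10T}\Big)^5\le\delta. \tag{7}$$

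Let $\mathcal G$ be the event that all compressor outcomes are faithful. Lemma 7(a) gives $\mathbb P(\mathcal G^c)\le3KJe^{-\ell}$.

**Lyapunov function.** Let $F_j=\sum_r|s_j^r|$ count the nonzero messages on link $j$, so that $F_0=F_J=0$. At the end of the run,

$$\Phi=\sum_j2^jF_j.$$

We measure the overfitting of fold $j$ by

$$R_j=\sum_r\Big[c_j^r\big(\mathsf P\phi^r-\mathsf P_j^r\phi^r\big)-\frac{(c_j^r)^2}2\Big].$$

All sums include the aborting round, if there is one.

**Lemma 9** *On $\mathcal G$, we have $\sum_j2^jR_j\ge\frac32\eta^2\Phi$. On every run, $\sum_j2^jR_j\ge-\frac92\eta\Phi$.*

**Proof** Fix a round. Since $2^jc_j=\eta(2^js_j-2^{j-1}s_{j-1})$, summation by parts eliminates the population mean:

$$\sum_j2^jc_j(\mathsf P\phi-\mathsf P_j\phi)=\eta\sum_{j=1}^{J-1}2^js_jD_j.$$

Also,

$$\sum_j2^jc_j^2\le\eta^2\sum_j2^j\big(2s_j^2+s_{j-1}^2/2\big)=3\eta^2\sum_j2^j|s_j|.$$

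On $\mathcal G$, we have $s_jD_j\ge3\eta|s_j|$. In all cases, $|D_j|\le4$ and $\eta\le1/3$. Summing over the rounds gives both claims. ■

**Lemma 10** *Let $m\ge2\ell/\eta^2$. Outside an event of probability at most $3Ke^{-\ell}$, the following holds. If $\mathcal G$ occurs and the run does not abort, then*

$$\|A^t-\mathsf Pq(x^t;\cdot)\|\le20J\sqrt{2\ell}\,\eta\qquad\text{for all }t<T.$$

**Proof**

*Step 1) The last fold is accurate.* Consider the modified run, with the same randomness, in which $s_{J-1}$ is always set to zero. It has at most $K$ rounds, its functions $\phi^r$ are independent of $S_J$, and the weights of $S_J$ stay equal to $1$. By Hoeffding's inequality, $|\mathsf P_J^r\phi^r-\mathsf P\phi^r|\le\eta$ in all its rounds, except with probability $2Ke^{-\ell}$.

A nonzero $s_{J-1}$ causes an abort. So a real run that does not abort coincides with the modified run. On $\mathcal G$, each of its silent rounds then satisfies

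$$|\mathsf P_1^r\phi^r-\mathsf P\phi^r|\le5\eta(J-1)+\eta\le5J\eta. \tag{8}$$

*Step 2) Probes detect a large error.* Condition on the data and on the history at the start of a pass. Let $y=\mathsf P_1q(x^t;\cdot)-\mathsf Pq(x^t;\cdot)$ with the current weights. For a fresh probe and these weights,

$$\mathsf P_1\phi-\mathsf P\phi=\langle\theta,y\rangle/\sqrt{2\ell}+E,$$

where $E$ is the clipping error. Let $Z\sim\mathcal N(0,1)$. Since $\|q\|\le1$ and $0\le w_k\le2$,

$$\mathbb E|E|\le3\,\mathbb E\big(|Z|/\sqrt{2\ell}-1\big)_+\le3e^{-\ell}.$$

Hence $\mathbb P(|E|>5J\eta)\le0.1$.

Suppose $\|y\|>20J\sqrt{2\ell}\,\eta$. Then $|\langle\theta,y\rangle|/\sqrt{2\ell}>10J\eta$ with probability at least $\mathbb P(|Z|\ge1/2)>0.6$. So a fresh probe satisfies the bound in (8) with probability at most $1/2$. The next $2\ell$ probes all satisfy it with probability at most $e^{-\ell}$.

Take a union bound over the at most $K$ passes. The last pass of each iteration consists of $2\ell$ silent rounds, and the weights do not change during it. The claim follows from (8). ■

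It remains to show that an abort is unlikely. By Lemma 9, this requires upper bounds on the $R_j$.

### D.1. Proof of Theorem 1

The resets of fold $j$ divide the rounds into intervals, which we call *epochs of fold $j$*. Let $R_j(I)$ be the contribution of an epoch $I$ to $R_j$.

*Step 1) Reduce an epoch to one function.* Every counter is below $1/2$ at the start of a round, and $|c_j^r|\le3\eta/2\le1/2$. Thus $\sum_{r\in I}|c_j^r|\le1$, and the clipping of the weights is inactive. Put

$$U_I=\sum_{r\in I}c_j^r\phi^r,\qquad |U_I|\le1.$$

In round $r\in I$, sample $k$ has weight $1+\sum_{r'\in I,\,r'<r}c_j^{r'}\phi^{r'}(z_k)$. Expanding the square of $U_I$ gives

$$\sum_{r\in I}c_j^r\mathsf P_j^r\phi^r=\frac1m\sum_{k\in S_j}\Big(U_I(z_k)+\frac{U_I(z_k)^2}2-\frac12\sum_{r\in I}\big(c_j^r\phi^r(z_k)\big)^2\Big).$$

Since $|\phi^r|\le1$,

$$R_j(I)\le\mathsf PU_I-\frac1m\sum_{k\in S_j}\Big(U_I(z_k)+\frac{U_I(z_k)^2}2\Big). \tag{9}$$

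*Step 2) Encode that function.* Fix $j$. Condition on all probes, all compressor seeds and the folds $S_1,\dots,S_{j-1}$. The law of $S_j$ is unchanged.

We describe $U_I$ by a word with two kinds of letters:

- A *message letter* gives a round, a link and a sign. There are at most $2KJ$ such letters, and each has cost $\ell$.
- A *state letter* gives a round and a point of $\mathcal X$. There are at most $Ke^{d\ell}$ such letters, and each has cost $2d\ell$.

The cost of a word is the sum of the costs of its letters.

For $j=1$, list the nonzero messages on link $1$ during $I$. For each iteration that meets $I$, add a state letter giving their first common round and the iterate. These letters determine $U_I$.

For $j\ge2$, list all nonzero messages on links $j-1,\dots,J-1$ during $I$. Unless $I$ is the first epoch, add one state letter giving its first round and the iterate at that time.

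To decode this word, replay the algorithm from the start of $I$. At that moment a pass begins, and folds $1,\dots,j$ have unit weights and zero counters. During the replay:

- Messages on links $1,\dots,j-2$ are computed from the known folds and seeds. All other messages are read from the word.
- No fold of index at least $j$ triggers a reset before the last round of $I$. So the weights and resets of folds $1,\dots,j-1$ can be reproduced.
- The silent rounds are known, and each new iterate is computed from $S_1$ and the anchors.

Replaying up to the last listed message recovers $U_I$ without using $S_j$.

Discard all words that do not decode to a function bounded by $1$. Apply Lemma 6 to each remaining nonempty word, with $y$ equal to its cost. The sum of $e^{-\mathrm{cost}}$ over single letters is at most $3KJe^{-\ell}\le1/2$. The sum over all nonempty words is therefore at most $6KJe^{-\ell}$. An empty word corresponds to $R_j(I)=0$.

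By (9) and a union bound over folds, except with probability $6KJ^2e^{-\ell}$,

$$R_j(I)\le\frac2m\operatorname{cost}(I)\qquad\text{for every fold $j$ and every epoch $I$}. \tag{10}$$

*Step 3) Add the costs.* Give weight $2^j$ to each letter used for fold $j$. The total weight of the message letters is at most

$$\sum_j2^j\sum_{j'\ge j-1}F_{j'}\le4\Phi.$$

Let $O_j$ be the number of resets triggered by fold $j$. Each requires its counter to grow by at least $1/2$, so $O_j\le2\eta(F_j+F_{j-1}/2)$. Hence $\sum_j2^jO_j\le4\eta\Phi$.

Fold $j$ is reset $\sum_{j'\ge j}O_{j'}$ times. It needs at most one state letter per reset, and fold $1$ needs at most $T$ more. The total weight of the state letters is thus at most

$$2T+\sum_j2^j\sum_{j'\ge j}O_{j'}\le2T+8\eta\Phi.$$

On $\mathcal G$, combine Lemma 9 with (10) and the assumption on $m$:

$$\frac32\eta^2\Phi\le\frac{8\ell\Phi}m+\frac{32d\ell\eta\Phi}m+\frac{8d\ell T}m\le\eta^2\Phi+\frac{\eta T}8.$$

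Therefore $\Phi\le T/(4\eta)<2^{J-1}$, and the run does not abort.

Lemma 10 and (2) now give $\|g^t-\nabla f(x^t)\|\le40J\sqrt{2\ell}\,\sigma_g\eta\le60\ell^{3/2}\sigma_g\eta$. Lemma 5 gives the second bound in (4). The total failure probability is at most $(3KJ+3K+6KJ^2)e^{-\ell}$, which is at most $\delta$ by (7). ■

### D.2. Proof of Theorem 2

For this variant, $\eta^{-2}\le2^{J-1}<2\eta^{-2}$. One round increases $\Phi$ by less than $2^J$. So every run satisfies

$$\Phi\le\frac6{\eta^2},\qquad F_{j-1}+F_j\le\frac{12\cdot2^{-j}}{\eta^2}. \tag{11}$$

Also $F_1\le\Phi/2$, and therefore

$$\sum_t\beta_t\le\min\Big\{T,\ 1+\eta F_1+\frac{2\gamma T\sigma_h}{\sigma_g}\Big\}\le4\Gamma. \tag{12}$$

The *transcript* $\Pi$ consists of the probes, the messages $s_j^r$ and the vectors $v^t$, in their order of appearance. It determines the iterates, the $\beta_t$ and whether the run aborts. The weight of a sample depends only on $\Pi$ and on that sample.

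**Lemma 11** *Assume the hypotheses of Theorem 2, and put $\rho_j=(4J2^j)^{-1/2}\le1/2$. Let $P$ and $P'$ be the laws of $\Pi$ for two datasets that differ in one sample of fold $j$. For every function $Y$ of the transcript with $0\le Y\le B$,*

$$\mathbb E_PY\le e^{\rho_j}\,\mathbb E_{P'}Y+Be^{-\ell}.$$

**Proof** Put $\lambda=2\ell/\rho_j\ge1$ and $u_0=4\ell/(m\eta)$. Then

$$\lambda u_0\le\frac{32\ell^2\sqrt J}{m\eta^2}\le\frac15.$$

We compare the conditional laws of each entry of the transcript, given the same preceding entries.

*Messages.* Only links $j-1$ and $j$ are affected. Their inputs change by at most $4/m$, so Lemma 7(b) applies.

*Vectors.* These are affected only when $j=1$. The vector $v^t$ is Gaussian with covariance $\eta^2\beta_tI_d/d$. Let $y^t=w_kq(x^t;z_k)$, with the weight used to compute $A^t$. Sample $k$ contributes

$$\frac1m\big[\beta_ty^t+(1-\beta_t)(y^t-y^{t-1})\big]$$

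to the conditional mean of $v^t$. By (2), $\|y^t\|\le2$ and $\|y^t-y^{t-1}\|\le\eta M_t+2\gamma\sigma_h/\sigma_g$. The last quantity equals $\beta_t$ unless $\beta_t=1$. So the contribution has norm at most $3\beta_t/m$, and the two means differ by at most $6\beta_t/m$.

Let $p,p'$ be Gaussian densities with covariance $\varsigma^2I_d$ and means at distance $h$. Then

$$\mathbb E_p(p/p')^\lambda=\exp\Big(\frac{\lambda(\lambda+1)h^2}{2\varsigma^2}\Big)\le\exp\Big(\frac{\lambda^2h^2}{\varsigma^2}\Big).$$

*Composition.* Let $\Lambda=\log(dP/dP')$ and

$$V=5u_0^2(F_{j-1}+F_j)+\mathbf 1\{j=1\}\frac{36d}{m^2\eta^2}\sum_t\beta_t.$$

Iterating the conditional bounds over the finite transcript gives $\mathbb E_Pe^{\lambda\Lambda-\lambda^2V}\le1$. By (11), (12) and the assumption on $m$,

$$V\le\frac{3\cdot2^{-j}}{80\ell^3}+\frac{\mathbf 1\{j=1\}}{64\ell^2}\le\frac{2^{-j}}{16J\ell}=\frac{\rho_j^2}{4\ell}.$$

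Thus $\lambda^2V\le\ell$ and $\lambda\rho_j=2\ell$. Markov's inequality gives $P(\Lambda>\rho_j)\le e^{-\ell}$. Splitting $\mathbb E_PY$ according to this event proves the claim. ■

Let $\mathcal E$ be the event that the run aborts.

*Step 1) A pointwise regret bound.* Fix $j$ and $k\in S_j$. Define

$$U=\sum_rc_j^r\phi^r,\qquad W_k=\sum_rc_j^r\phi^r(z_k)\,w_k^r.$$

The function $U$ is determined by $\Pi$. By (11), $|U|\le B_j:=12\cdot2^{-j}/\eta$.

Clipping to $[0,2]$ does not increase the distance to any $w^\star\in[0,2]$. Hence

$$(w_k^{r+1}-w^\star)^2\le(w_k^r-w^\star)^2+2c_j^r\phi^r(z_k)(w_k^r-w^\star)+(c_j^r)^2.$$

Sum over $r$, and choose $w^\star=1+2\rho_j\operatorname{sign}U(z_k)$. This gives

$$U(z_k)+2\rho_j|U(z_k)|-W_k\le2\rho_j^2+\frac12\sum_r(c_j^r)^2. \tag{13}$$

*Step 2) Pass to the population.* Let $z_k'$ be an independent copy of $z_k$. Let $\Pi'$ be the transcript obtained when $z_k'$ replaces $z_k$. The pairs $(\Pi,z_k')$ and $(\Pi',z_k)$ have the same law.

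Condition on the data and on $z_k'$. Apply Lemma 11 to the positive part of $\mathbf 1_{\mathcal E}U(z_k)$, viewed as a function of the transcript. Apply it to the negative part with the two datasets exchanged. Averaging gives

$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal E}U(z_k')_+]&\le e^{\rho_j}\,\mathbb E[\mathbf 1_{\mathcal E}U(z_k)_+]+B_je^{-\ell},\\ \mathbb E[\mathbf 1_{\mathcal E}U(z_k')_-]&\ge e^{-\rho_j}\,\mathbb E[\mathbf 1_{\mathcal E}U(z_k)_-]-B_je^{-\ell}.\end{aligned}$$

Since $e^{\rho_j}\le1+2\rho_j$ and $e^{-\rho_j}\ge1-2\rho_j$, subtraction yields

$$\mathbb E[\mathbf 1_{\mathcal E}U(z_k')]\le\mathbb E\big[\mathbf 1_{\mathcal E}\big(U(z_k)+2\rho_j|U(z_k)|\big)\big]+2B_je^{-\ell}.$$

The average of the left side over $k\in S_j$ is $\mathbb E[\mathbf 1_{\mathcal E}\mathsf PU]$. Moreover,

$$R_j=\mathsf PU-\frac1m\sum_{k\in S_j}W_k-\frac12\sum_r(c_j^r)^2.$$

Using (13), we obtain $\mathbb E[\mathbf 1_{\mathcal E}R_j]\le2\rho_j^2\,\mathbb P(\mathcal E)+2B_je^{-\ell}$. Therefore

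$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j2^jR_j\Big]\le\frac12\mathbb P(\mathcal E)+\frac{24J}\eta e^{-\ell}. \tag{14}$$

*Step 3) Bound the abort probability.* On $\mathcal E\cap\mathcal G$, we have $\Phi\ge\eta^{-2}$, so Lemma 9 gives $\sum_j2^jR_j\ge3/2$. On every run, the same sum is at least $-27/\eta$, by Lemma 9 and (11). The left side of (14) is thus at least

$$\frac32\mathbb P(\mathcal E)-\frac{28}\eta\mathbb P(\mathcal G^c).$$

It follows that $\mathbb P(\mathcal E)\le108KJe^{-\ell}/\eta$.

Exclude $\mathcal E$, $\mathcal G^c$ and the exceptional events of Lemmas 8 and 10. Their total probability is at most $\delta$ by (7). On the remaining event, (2) gives

$$\|g^t-\nabla f(x^t)\|\le2\sigma_g\eta\big(20J\sqrt{2\ell}+\sqrt{2+4\ell}\big)\le60\ell^{3/2}\sigma_g\eta.$$

Lemma 5 completes the proof. ■

## Appendix E. Lower Bounds

### E.1. Proof of Proposition 3

Take $x^0=0$, and give every client the loss

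$$f_i(x;\xi)=\frac L2\|x\|^2-\frac{\sigma_g}2\xi x_1.$$

Here $\xi\in\{-1,1\}$ has mean $u$ in one problem and $-u$ in the other, with $u=4\varepsilon/\sigma_g\le1/2$. The gradient noise is at most $\sigma_g$, the Hessian noise is zero, and the gap is $2\varepsilon^2/L\le\Delta$.

The two population gradients differ by $4\varepsilon$ everywhere, so their $\varepsilon$-stationary sets are disjoint. Success with probability $3/4$ on both problems forces the laws of the datasets to have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is then at least $1/2$. This relative entropy equals

$$Nu\log\frac{1+u}{1-u}\le3Nu^2.$$

Hence $N\ge1/(6u^2)=\sigma_g^2/(96\varepsilon^2)$. ■

### E.2. Proof of Proposition 4

The example is a smooth version of Freedman's paradox [17]. Put $k=d-1$ and $L=10N^3$, and start at the origin. For $(x,y)\in\mathbb R^k\times\mathbb R$ and $\xi$ uniform on $\{-1,1\}^k$, let

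$$f(x,y;\xi)=\frac{\|x\|^2}2+\frac{Ly^2}2-\frac{\langle x,\xi\rangle}{\sqrt k}-\frac{\sin(Ly)}L\sin\big(\sqrt N\langle x,\xi\rangle\big).$$

By symmetry, the population loss is $\|x\|^2/2+Ly^2/2$. The gradient noise is at most $1+\sqrt{Nk}/L\le1.1$ in $x$ and at most $1$ in $y$. So Assumptions 1 and 2 hold with the stated constants.

Define

$$\bar x=\frac1{N\sqrt k}\sum_{i=1}^N\xi_i,\qquad B(x)=\frac1N\sum_{i=1}^N\sin\big(\sqrt N\langle x,\xi_i\rangle\big).$$

The function $B$ is $\sqrt{Nk}$-Lipschitz and bounded by $1$. Every stationary point of the empirical risk satisfies

$$\|x-\bar x\|\le\sqrt{Nk}/L,\qquad Ly=\cos(Ly)B(x).$$

In particular, $|Ly|\le1$ and $\cos(Ly)\ge1/2$. At such a point,

$$\|\nabla f(x,y)\|\ge|Ly|\ge\frac{|B(x)|}2\ge\frac12\Big(B(\bar x)-\frac{Nk}L\Big).$$

For each $i$, we have $\sqrt N\langle\bar x,\xi_i\rangle=\sqrt{k/N}+Z/\sqrt{Nk}$, where $Z$ is a sum of $(N-1)k$ independent uniform signs. Therefore

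$$\mathbb EB(\bar x)=\sin\big(\sqrt{k/N}\big)\cos\big(1/\sqrt{Nk}\big)^{(N-1)k}\ge0.8\sqrt{k/N}\,\Big(1-\frac1{2Nk}\Big)^{Nk}\ge0.4\sqrt{k/N}.$$

Finally, $Nk/L\le0.1\sqrt{k/N}$. The expected population gradient norm is thus at least $0.15\sqrt{k/N}=(\sigma_g/10)\sqrt{(d-1)/N}$. ■
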